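# Sharp Runtimes of the (1, λ) CoEA on Integer Bilinear Problems under Average, Worst-Case and Intermediate Fitness Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A competitive co-evolutionary algorithm (CoEA) ranks a solution by aggregating its payoffs against the opposing population. Hevia Fajardo and Lehre compared two such fitness measures for the $(1,\lambda)$ CoEA on BILINEAR over $\mathbb Z\times\mathbb Z$. They stated an exponential lower bound for the average payoff. For the worst payoff they gave a quadratic upper bound, assuming deterministic offspring.

We determine the runtime of the randomised algorithm. Consider geometric mutation with a fixed parameter. Let $d$ be the initial distance to the optimum, and let $\mu,\sigma^2$ be the mean and variance of the largest mutation step. With the average payoff, the probability of *ever* finding the optimum is $\Theta(d^{-\mu^2/\sigma^2})$ for fixed $\lambda$. This replaces an exponential runtime by an infinite one and corrects the probability stated earlier. With the worst payoff, the optimum is found almost surely. For fixed $\lambda$, the expected number of generations is $d^2/(2\mu^2-4\sigma^2)+O(d)$ if $\mu^2>2\sigma^2$, and infinite otherwise. We also prove versions of both results that are uniform in $\lambda$.

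Both results rest on one classification. It covers all symmetric fitness measures that lie between the worst and best payoff and commute with increasing affine maps, and all symmetric, non-degenerate mutation operators with exponential tails.

## CCS CONCEPTS

• Theory of computation → Theory of randomized search heuristics.

## KEYWORDS

Runtime analysis, competitive coevolution, fitness aggregation, Lamperti's problem

## 1 INTRODUCTION

In competitive co-evolution two populations serve as each other's test cases. This makes CoEAs applicable when no external fitness function exists. It also allows failures such as cycling, in which both populations keep adapting without approaching a solution [13]. Whether this happens can depend on how the payoffs of a solution are combined into its fitness.

Lehre [8] began the runtime analysis of competitive CoEAs with a population-based algorithm on a bit-string version of BILINEAR. Later work treated a single-pair algorithm on that problem [6], and the $(1,\lambda)$ CoEA on a game with binary payoffs [9].

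The closest work to ours is by Hevia Fajardo and Lehre [4], who considered the $(1,\lambda)$ CoEA on integer BILINEAR. For the average payoff they state that $e^{\Omega(d)}$ generations are needed with probability $1-e^{-\Omega(d)}$ [4, Theorem 5.1]. For the worst payoff they replace mutation by a deterministic grid of radius $r$ and bound the expected runtime by $d^2/r-r$ [4, Theorem 6.1]. They conjecture that this result extends to geometric mutation.

There is also a journal version [5], whose text we could not consult. As we recall its abstract, it claims that with the worst payoff a solution *near* the optimum is found in polynomial time with high probability, and that averaging is inefficient. The correction in Section 6 may therefore overlap with it.

We ask for the exact behaviour of the randomised algorithm, and for the property of a fitness measure that separates success from failure. Sections 3 and 4 analyse selection and mutation. In Section 5 we show that, under the assumptions of Definitions 2.1 and 2.2, one explicit number $\nu$ decides the outcome. The optimum is found almost surely exactly when $\nu\ge0$, and in finite expected time exactly when $\nu>2$. We also obtain tight tail bounds and the limit law for $\nu>0$, and the leading constant of the expectation for $\nu>2$.

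Sections 6 and 7 treat geometric mutation with a fixed parameter and arbitrary $\lambda$. With averaging, the success probability is $d^{-(1+o(1))\mu^2/\sigma^2}$ whenever $\log\lambda=d^{o(1)}$. With the worst payoff, the conjectured quadratic expected runtime holds if and only if $\mu^2>2\sigma^2$. With the $k$-th worst payoff, the transition from success to failure occurs at $k=\Theta(\sqrt\lambda)$.

Our method is Lamperti's Lyapunov-function approach to processes with drift of order $1/\text{distance}$ [1, 7, 11]. Adding a bounded correction to a potential is a standard device there; see e.g. [10]. Crane et al. [3] found a similar classification for a different revolving walk, the simple harmonic urn, using a connection with renewal theory; see also [2]. Our contribution is the construction of such potentials for the CoEA, with errors controlled uniformly in $\lambda$, and the resulting runtime theorems. We use no result of [4, 5].

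## 2 PRELIMINARIES

### 2.1 The $(1,\lambda)$ CoEA

A mutation operator is the law of a random vector $\xi\in\mathbb Z^\lambda$. Given a payoff function $g$ and parents $x,y\in\mathbb Z$, a generation proceeds as follows.

1. Draw independent mutation vectors $\xi,\eta$. Set $P(i)=x+\xi_i$ and $Q(j)=y+\eta_j$.
2. Give $P(i)$ the fitness $A\big((g(P(i),Q(j)))_j\big)$, and $Q(j)$ the fitness $A\big((-g(P(i),Q(j)))_i\big)$.
3. Select a fittest offspring in each population as its new parent, breaking ties uniformly and independently.

**Definition 2.1.** A *fitness measure* is a symmetric function $A:\mathbb R^\lambda\to\mathbb R$ with $\min v\le A(v)\le\max v$ and $A(sv+c\mathbf 1)=sA(v)+c$ for all $s\ge0$ and $c\in\mathbb R$.

The average and the minimum are the two measures of [4]. Every convex combination of order statistics also qualifies. Write
$$\|\xi\|=\max_i|\xi_i|,\qquad R=\max_i\xi_i,\qquad \mu=E[R],\qquad \sigma^2=\operatorname{Var}[R].$$

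**Definition 2.2.** A mutation operator is *regular*, with scale $K\ge2$, if:

- (R1) the multisets $\{\xi_i\}$ and $\{-\xi_i\}$ have the same law;
- (R2) $\Pr[\|\xi\|\ge s]\le2e^{-s/K}$ for all $s\ge0$;
- (R3) $\mu\ge1/K$, and $R$ takes two consecutive values with probability at least $1/K$ each;
- (R4) for every integer $k$, the events "some $\xi_i=k$" and "all $|\xi_i|\ge k$" have positive probability.

In *geometric mutation* the $|\xi_i|$ are independent, with $\Pr[|\xi_i|=k]=pq^k$ for $k\ge0$. Here $0<p<1$, $q=1-p$ and $\lambda\ge2$. We cover both variants in [4]. In the *balanced* variant $\lambda$ is even and half of the steps receive each sign. In the other variant the signs are independent and uniform.

### 2.2 Bilinear

For integers $\alpha,\beta$, the payoff is $g(x,y)=xy-\alpha x-\beta y=(x-\beta)(y-\alpha)-\alpha\beta$, and the optimum is $(\beta,\alpha)$. Adding a constant to $g$ does not affect selection. After a translation we may therefore assume that $g(x,y)=xy$, with optimum $0=(0,0)$.

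The runtime $T$ is the first generation in which $0\in P\times Q$. Each generation costs $\lambda^2$ interactions.

### 2.3 Notation

Let $Z_t$ be the pair of parents after $t$ generations if $t<T$, and let $Z_t=0$ for $t\ge T$. Put $M(x,y)=|x|+|y|$, $M_t=M(Z_t)$ and $d=M_0\ge1$. Then $T$ is the hitting time of $0$ by the Markov chain $Z_t$. Every step, including the last, has Manhattan length at most $W=\|\xi\|+\|\eta\|$. We write $\Delta F$ for the change of a function $F$ in one step from a given state.

The central quantities are
$$\rho=-\tfrac12E\big[\lfloor A(\xi)\rfloor+\lceil A(\xi)\rceil\big],\qquad \nu=\frac{\mu(2\rho-\mu)}{\sigma^2},\qquad \kappa=\frac{\mu^2}{\sigma^2}.$$
The number $\rho$ measures how pessimistic $A$ is. By (R1), the average has $\rho=0$ and $\nu=-\kappa$. The minimum has $\rho=\mu$ and $\nu=\kappa$.

We write $O^*(f)$ for a quantity of absolute value at most $K^Cf$. We say that $M$ is *large* if $M\ge K^C$ for a sufficiently large $C$. A function $\psi:\mathbb Z\to\mathbb R$ is *localised* if $|\psi(y)|\le K^Ce^{-|y|/K^C}$. In each case $C$ depends only on the constants in the hypotheses and, for geometric mutation, on $p$.

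By (R2) and (R3), the numbers $\mu,\mu^{-1},\sigma^2,\sigma^{-2},\nu$ and each fixed moment of $W$ are $O^*(1)$. All mutation operators below are regular.

## 3 ANALYSIS OF THE FITNESS MEASURES

We first describe selection when the first population lies on one side of its optimum. Let $L=-\min_j\eta_j$, which has the same law as $R$. Let $D$ be $\max_i\xi_i$, $\min_i\xi_i$ or a uniformly chosen entry of $\xi$, according as $y+A(\eta)$ is positive, negative or zero.

**Lemma 3.1.** *The transition law is invariant under the rotation $(x,y)\mapsto(y,-x)$. If $x>\|\xi\|$, the next state is $(x+D,y-L)$.*

**Proof.** The rotation exchanges the two fitness functions, and by (R1) it preserves the law of the offspring.

If $x>\|\xi\|$, every offspring $x'$ is positive, so the optimum is not sampled. The fitness of $x'$ is $x'(y+A(\eta))$, which gives the step $D$. The fitness of $y'$ is $y'A(-x\mathbf1-\xi)$ for $y'\ge0$, and $|y'|A(x\mathbf1+\xi)$ for $y'\le0$. Since $A(-x\mathbf1-\xi)<0<A(x\mathbf1+\xi)$, it is strictly decreasing in $y'$. □

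Every non-zero state has exactly one rotation in the sector $S=\{-x<y\le x\}$, where $x\ge M/2$. It therefore suffices to compute drifts in $S$. The step of Lemma 3.1 changes $M$ by
$$I_y=D+|y-L|-|y|.$$
We use this formula to define $I_y$ for all outcomes of $\xi,\eta$, and put $\varphi(y)=E[I_y]$. By (R1),
$$\varphi(y)=E\big[\mu\operatorname{sgn}(y+A(\eta))+|y-L|-|y|\big].\tag{1}$$

**Lemma 3.2.** *We have $|\varphi(y)|\le2E[\mu+|L|;\ \|\eta\|\ge|y|]$, so $\varphi$ is localised. Moreover, $\sum_y\varphi(y)=\sigma^2(1-\nu)$.*

**Proof.** Since $E[L]=\mu$,
$$\varphi(y)=\mu E\big[\operatorname{sgn}(y+A(\eta))-\operatorname{sgn}y\big]+E\big[|y-L|-|y|+L\operatorname{sgn}y\big].$$
Both integrands vanish if $|y|>\|\eta\|$, which gives the bound. Summed over $y\in\mathbb Z$, the first integrand gives $\lfloor A(\eta)\rfloor+\lceil A(\eta)\rceil$. The second gives $|L|+2\sum_{j=1}^{|L|-1}(|L|-j)=L^2$. Hence $\sum_y\varphi(y)=-2\mu\rho+\mu^2+\sigma^2=\sigma^2(1-\nu)$. □

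With averaging, $x$ reacts to a noisy copy of the current $y$. With the minimum, it reacts to $y-L$, which is the *next* value of $y$. This resembles the difference between gradient descent-ascent and the proximal point method [12].

## 4 ANALYSIS OF THE MUTATION OPERATORS

We now check that geometric mutation is regular, and collect the estimates needed when $\lambda$ grows.

**Lemma 4.1.** *Consider geometric mutation and let $b=\log_{1/q}(\lambda/2)$. The following hold, with constants depending only on $p$.*

1. *The operator is regular with a scale $K=\Theta(\log\lambda)$.*
2. *$\Pr[|R-b|\ge s]\le2q^{s-1}$ for $s>0$. Also $\mu=b+O(1)=\Theta(K)$ and $\sigma^2=\Theta(1)$.*
3. *$\Pr[\|\xi\|\ge s]\le\lambda q^s$, and $\Pr[\text{some }\xi_i=k]\ge\frac p2\min\{1,q^{|k|-b}\}$.*
4. *Given $\eta$, no value of $D$ has probability above $1-c_0$, where $c_0=p^2q^3$.*
5. *For $k\le\lambda/2$, the $k$-th largest entry $R_k$ of $\xi$ has mean $\log_{1/q}(\lambda/k)+O(1)$.*

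**Proof.** The first part of (3) is a union bound. The number of entries equal to $k$ is binomial with mean $m\ge pq^{|k|-b}$. It is positive with probability at least $1-e^{-m}\ge\min\{1,m\}/2$, which gives the second part.

For $j\ge1$, the number $N_j$ of entries that are at least $j$ is binomial with mean $q^{j-b}$. Thus $\Pr[R\ge b+s]\le q^s$. If $s\le b$, taking $j=\lfloor b-s\rfloor+1$ gives
$$\Pr[R\le b-s]=\Pr[N_j=0]\le\exp(-q^{1-s})\le q^{s-1}.$$
If $s>b$, this event requires all entries to be negative, and has probability at most $2^{-\lambda}q^{s-b}\le q^s$. This proves the tail bound in (2), and hence $\mu=b+O(1)$ and $\sigma^2=O(1)$. Also $2\mu=E[\max\xi_i-\min\xi_i]\ge\Pr[\xi_1=0\ne\xi_2]=pq$.

Let $j\in\{\lceil b\rceil+1,\lceil b\rceil+2\}$. The probability that one entry equals $j$ and all others are smaller is at least $pq^{j-b}(1-q^{j-b})\ge c_0$. This gives (R3) and $\sigma^2=\Omega(1)$. It also gives (4), because a uniformly chosen entry is zero with probability $p$. Conditions (R1) and (R4) are immediate. Condition (R2) follows from $\min\{1,\lambda q^s\}\le(\lambda q^s)^{1/\log_2\lambda}=2q^{s/\log_2\lambda}$.

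For (5), let $b_k=b-\log_{1/q}k\ge0$ and $j\ge1$. We have $R_k\ge j$ exactly when $N_j\ge k$, and $E[N_j]=kq^{j-b_k}$. Markov's inequality gives $\Pr[R_k\ge j]\le q^{j-b_k}$. If $q^{j-b_k}\ge2$, Chebyshev's inequality gives $\Pr[R_k<j]\le4q^{b_k-j}$. Finally, $R_k\le-j$ requires more than $\lambda/2$ entries to be at most $-j$, which has probability at most $q^j$. Summing over $j$ yields $E[R_k]=b_k+O(1)$. □

The next lemma lets us cancel a localised drift. It is a quantitative form of exponential convergence in the renewal theorem, and the proof is the classical generating-function argument (cf. [14]).

**Lemma 4.2.** *Let $\psi$ be localised, with sum $\Psi$. There is $u:\mathbb Z\to\mathbb R$ such that $E[u(y-L)]-u(y)=-\psi(y)$ for all $y$, and $\tilde u(y)=u(y)-\frac{\Psi}{2\mu}\operatorname{sgn}y$ is localised.*

**Proof.** Let $\chi(\zeta)=E[e^{\zeta L}]$. By (R2), $\chi$ is holomorphic for $|\operatorname{Re}\zeta|\le1/(2K)$, and there $\chi',\chi''=O^*(1)$. Since $\chi(0)=1$ and $\chi'(0)=\mu\ge1/K$, there is $\delta=K^{-O(1)}$ with $|1-\chi(\zeta)|\ge|\zeta|/(2K)$ for $|\zeta|\le\delta$.

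For real $|t|\le\pi$, the two atoms in (R3) give
$$|\chi(it)|\le1-\tfrac2K\big(1-\cos(t/2)\big)\le1-t^2/(5K).$$
By the bound on $\chi'$, we get $|1-\chi(\zeta)|\ge\delta^2/(40K)$ when $\delta/2\le|\operatorname{Im}\zeta|\le\pi$ and $|\operatorname{Re}\zeta|\le K^{-C}$, for a large enough $C$. Hence
$$\hat v(\zeta)=\frac{1-e^\zeta}{1-\chi(\zeta)}\sum_y\psi(y)e^{\zeta y}$$
is holomorphic, $2\pi i$-periodic and $O^*(1)$ on a strip $|\operatorname{Re}\zeta|\le K^{-O(1)}$. Write $\hat v(\zeta)=\sum_yv(y)e^{\zeta y}$. The coefficients are real, they are localised by Cauchy's estimate, and their sum is $\hat v(0)=\Psi/\mu$.

Comparing coefficients gives $v(y)-E[v(y-L)]=\psi(y)-\psi(y-1)$. Summing this identity shows that $u(y)=\sum_{k\le y}v(k)-\Psi/(2\mu)$ has both properties. □

## 5 ONE NUMBER DETERMINES THE RUNTIME

**Theorem 5.1.** *Fix a regular mutation operator and a fitness measure. The following hold for every starting point with $d\ge1$, with constants depending only on the operator and the measure.*

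*(a) If $\nu<0$, then $\Pr[T<\infty]=\Theta(d^\nu)$. For a suitable constant $C$, also $\Pr[T\le Cd^2\log(2d)]=\Theta(d^\nu)$.*

*(b) If $\nu\ge0$, then $T<\infty$ almost surely. If $\nu>0$, then*
$$\Pr[T>t]=\Theta\big((d^2/t)^{\nu/2}\big)\qquad\text{for }t\ge d^2.$$

*(c) If $\nu\le2$, then $E[T]=\infty$. If $\nu>2$, then*
$$E[T]=\frac{d^2}{2\sigma^2(\nu-2)}+O(d).$$

*(d) If $\nu>0$ and $d\to\infty$, then $T/d^2$ converges in law to $1/(4\sigma^2\Gamma)$, where $\Gamma$ is Gamma distributed with shape $\nu/2$ and scale $1$.*

The idea is as follows. Inside a quadrant, $M$ moves like a fair random walk with variance $2\sigma^2$ per generation. An axis is crossed about every $M/\mu$ generations, and each crossing adds about $\sum_y\varphi(y)/\mu$ in expectation. Spread over time, this is a drift of $\sigma^2(1-\nu)/M$. So $M$ should behave like a Bessel process of dimension $2-\nu$, whose hitting time of zero has the classical law in (d). We make this precise with two corrections, one for the drift near the axes and one for the variance.

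We first dispose of long steps. Call $F:\mathbb Z^2\to\mathbb R$ *tame* if $|F|\le(2+M)^{O^*(1)}$. Call a quantity *negligible* if, for every $n=O^*(1)$, it is at most $M^{-n}$ in absolute value for large $M$. Let $\mathcal E=\{W\le\sqrt M\}$.

We have $\Pr[W\ge s]\le4e^{-s/(2K)}$. So the complement of $\mathcal E$ contributes negligibly to the drift of any tame function, and to any fixed moment of $W$. We may therefore take expectations of expansions that hold only on $\mathcal E$. For the same reason, tame changes to $F$ at distance more than $\sqrt M$ from the current state change its drift negligibly. From a state in $S$ with large $M$, Lemma 3.1 applies on $\mathcal E$, and the next state has $x\ge M/4$.

**Lemma 5.2.** *Let $\psi,\Psi,u$ be as in Lemma 4.2. There is a rotation-invariant function $H_\psi=O^*(1)$ such that, at states in $S$ with large $M$,*
$$E[\Delta H_\psi]=-\psi(y)+\Psi/M+O^*(M^{-2}),$$
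*and on $\mathcal E$ we have $\Delta H_\psi=u(y-L)-u(y)+O^*((1+W)/M)$.*

**Proof.** On $S$ define
$$H_\psi(x,y)=u(y)-\frac\Psi\mu\cdot\frac yM.\tag{2}$$
Extend this by rotation, and put $H_\psi(0)=0$. For $x>0$, the right-hand side of (2) equals
$$\frac\Psi{2\mu}\operatorname{sgn}(xy)\frac{|x|-|y|}M+\tilde u(y).$$
The first term is rotation-invariant. So at points outside $S$ with $x>0$, where $|y|\ge x$, formula (2) holds up to an error of at most $|\tilde u(y)|+|\tilde u(x)|+|\tilde u(-x)|$. On $\mathcal E$ this error is negligible at the next state. Furthermore, on $\mathcal E$,
$$\Delta\Big(\frac yM\Big)=\frac{y-L}{M+I_y}-\frac yM=-\frac LM-\frac{yI_y}{M^2}+O\Big(\frac{W^2}{M^2}\Big).$$
This is $O(W/M)$. Its expectation is $-\mu/M+O^*(M^{-2})$, because $y\varphi(y)=O^*(1)$. Lemma 4.2 now gives both claims. □

The following lemma is the main step.

**Lemma 5.3.** *Let $a=O^*(1)$. Let $f\in C^3[1,\infty)$ satisfy $f(1)=O^*(1)$ and $f^{(k)}(m)=O^*(m^{a-k})$ for $k=1,2,3$. There is a tame function $F$ such that, for large $M$, we have $F=f(M)+O^*(M^{a-1})$ and*
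$$E[\Delta F]=\sigma^2\Big(f''(M)+\frac{1-\nu}Mf'(M)\Big)+O^*(M^{a-3}).$$

**Proof.** Let $V=M+H_\varphi$, and let $u$ be the function of Lemma 4.2 for $\varphi$. Consider a state in $S$ with large $M$. By Lemmas 3.2 and 5.2,
$$E[\Delta V]=\sigma^2(1-\nu)/M+O^*(M^{-2}).$$
Put $X_y=I_y+u(y-L)-u(y)$ and $\psi(y)=E[X_y^2]-2\sigma^2$. Since $X_y=O^*(1+W)$, Lemma 5.2 also gives
$$E[(\Delta V)^2]=2\sigma^2+\psi(y)+O^*(1/M).$$

We claim that $\psi$ is localised. Let $R'=\max\xi_i$ if $y>0$, and $R'=-\min\xi_i$ if $y<0$. On the event $|y|>2\|\eta\|$,
$$X_y=\operatorname{sgn}(y)(R'-L)+\tilde u(y-L)-\tilde u(y),\qquad |y-L|\ge|y|/2.$$
This event fails with probability at most $2e^{-|y|/(2K)}$. As $R'$ and $L$ are independent copies of $R$, we have $E[(R'-L)^2]=2\sigma^2$. The claim follows by Cauchy–Schwarz.

Define $F=f(V)+\frac12f''(M)H_\psi$ for large $M$, and $F=0$ elsewhere. On $\mathcal E$, all arguments $m$ of $f$ that occur lie within $2\sqrt M$ of $M$, so $m^{a-k}=\Theta(M^{a-k})$. Taylor's theorem and $V=M+O^*(1)$ give
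$$E[\Delta f(V)]=f'(M)\frac{\sigma^2(1-\nu)}M+\frac{f''(M)}2\big(2\sigma^2+\psi(y)\big)+O^*(M^{a-3}).$$
On $\mathcal E$ we also have $\Delta f''(M)=O^*(WM^{a-3})$. By Lemma 5.2, the second summand of $F$ therefore has drift $-\frac12f''(M)\psi(y)+O^*(M^{a-3})$. The terms containing $\psi$ cancel. □

We now fix our potentials. Write $F_a$ for the function obtained from $f(m)=m^a$. For large $M$,
$$E[\Delta F_a]=\sigma^2a(a-\nu)M^{a-2}+O^*(M^{a-3}).\tag{3}$$
Choose $\varepsilon\in\{1/4,3/4\}$ with $|\nu-\varepsilon|\ge1/4$. For large $M$, the drift of $F_{\nu-\varepsilon}$ has constant sign and dominates that of $F_\nu$. The two functions $F_\nu\pm F_{\nu-\varepsilon}$ can thus be named $h^+$ and $h^-$ so that
$$E[\Delta h^-]\le0\le E[\Delta h^+]\qquad\text{for large }M.\tag{4}$$

Two modifications preserve (3) and (4), by the remark on tame changes.

- We reset $F_a$ to $\max\{M,1\}^a$ on a ball of radius $O^*(1)$, so that $F_a(0)=1$ and $M^a/2\le F_a\le2M^a$ elsewhere. We do the same for $h^\pm$, with $a=\nu$.
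- If $a>0$ and the chain is stopped on reaching $M\ge N$, we cap these functions at $2(2N)^a$. This changes them only where $M>2N$.

Let $T_N$ be the first time at which $M_t=0$ or $M_t\ge N$, and let $\pi_N=\Pr[M_{T_N}\ge N]$. Let $G(r)$ be the supremum, over starting points, of the expected number of times $t$ with $0<M_t\le r$. By (R4), every state is absorbed in one step with positive probability. Hence $E[T_N]$ and $G(r)$ are finite, and we may use Dynkin's formula:
$$E[F(Z_{T_N})]-F(Z_0)=E\sum_{t<T_N}E[\Delta F\mid Z_t].\tag{5}$$
For a fixed operator and measure, any fixed finite set of states contributes only $O(1)$ to this sum.

**Lemma 5.4.** *Fix the operator and the measure, and let $N\ge d$.*

1. *If $\nu>0$, then $\pi_N=\Theta((d/N)^\nu)$.*
2. *If $\nu=0$, then $\pi_N=\Omega(d/N)$, and $\pi_N\to0$ as $N\to\infty$.*
3. *For every $\nu$, there is a constant $c>0$ with $\Pr[T_N>t]\le2e^{-ct/N^2}$.*

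**Proof.** For (1), formula (5) with $h^-$ gives $\pi_NN^\nu/2\le2d^\nu+O(1)$. With $h^+$ it gives $1+2(2N)^\nu\pi_N\ge d^\nu/2-O(1)$. This is the lower bound when $d$ is at least some constant $d_0$. If $d<d_0$, the event that all $|\xi_i|\ge2d_0$ takes the chain to $M\ge d_0$. It has positive probability by (R4), so the lower bound holds for all $d$.

For (2), the function $F_1$ has positive drift outside a finite set, and the same argument gives the lower bound. Next let $F$ be obtained from $f=\ln$, with $a=0$. Its drift is $O(M^{-3})$. By (3), $F-F_{-1/2}=\ln\max\{M,1\}+O(1)$ has negative drift outside a finite set. Hence $\pi_N\ln N\le\ln d+O(1)$.

For (3), it suffices to show $E[T_N]=O(N^2)$ from every state, and then iterate Markov's inequality. If $\nu<2$, the drift of $F_2$ is $\Omega(1)$ outside a finite set, and $F_2\le8N^2$. If $\nu\ge2$, the drift of $F_1$ is $-\Omega(1/N)$ at states with $M<N$ outside a finite set, and $F_1(Z_0)\le2N$. In both cases (5) gives the bound. □

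The next lemma keeps track of the dependence on $K$, for use in Sections 6 and 7.

**Lemma 5.5.** *There is $r=O^*(1)$ with the following properties, where $\tau=\min\{t:M_t\le r\}$.*

1. *If $\nu<0$, $d>r$ and $N=8^{1/|\nu|}d$, then $d^\nu/8\le\Pr[\tau\le T_N]\le\Pr[\tau<\infty]\le4(d/r)^\nu$.*
2. *If $\nu>2$, then $2\sigma^2(\nu-2)E[T]=d^2+O^*(d+G(r))$.*

**Proof.** Take $r$ so that the drift estimates below hold for $M>r$.

For (1), $h^-(Z_{t\wedge\tau})$ is a non-negative supermartingale. It starts at a value of at most $2d^\nu$, and $h^-\ge r^\nu/2$ on $\{M\le r\}$. This gives the upper bound. Similarly, $h^+\le2$ everywhere, and $h^+\le d^\nu/4$ on $\{M\ge N\}$. Optional stopping at $\tau\wedge T_N$ gives $d^\nu/2\le2\Pr[\tau\le T_N]+d^\nu/4$.

For (2), the drift of $F_1$ is at most $-\sigma^2/(2M)$ for $M>r$, and it is $O^*(1)$ for $M\le r$. By (5),
$$E\sum_{t<T_N}1/M_t=O^*(d+G(r)).$$
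The drift of $F_2$ is $-2\sigma^2(\nu-2)+O^*(1/M)$ whenever $0<M<N$. For $M\le r$ this holds because all terms are $O^*(1)$. Since $F_2(Z_0)=d^2+O^*(d)$, formula (5) gives
$$2\sigma^2(\nu-2)E[T_N]=d^2-E[F_2(Z_{T_N})]+O^*(d+G(r)).$$
We have $0\le E[F_2(Z_{T_N})]\le1+8N^2\pi_N$. As $N\to\infty$, Lemma 5.4 gives $N^2\pi_N\to0$, while $T_N\uparrow T$. □

We can now prove the classification.

**Proof of Theorem 5.1.** *(a)* The upper bound follows from Lemma 5.5, since $T\ge\tau$. Let $d>r$ and $N=8^{1/|\nu|}d$. By Lemma 5.4(3), $T_N=O(d^2\log(2d))$ except with probability $d^\nu/16$. So the set $\{M\le r\}$ is reached within that time with probability at least $d^\nu/16$. From any state in this set, the chain is at $0$ one step later with probability $\Omega(1)$. This also covers $d\le r$.

*(b)* We have $\Pr[T=\infty]\le\pi_N\to0$. For the upper tail bound, put $N_k=2^{-k}\sqrt t$, and note that $T_{N_k}=0$ once $N_k\le d$. If $T>t$, then either $M_{T_{N_0}}\ge N_0$, or $T_{N_k}-T_{N_{k+1}}>2^{-k-1}t$ for some $k\ge0$. The latter requires the chain to reach $M\ge N_{k+1}$. Lemma 5.4 and the strong Markov property give
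$$\Pr[T>t]=O\Big((d/\sqrt t)^\nu\Big(1+\sum_{k\ge0}2^{(k+1)\nu}e^{-c2^{k-1}}\Big)\Big)=O\big((d^2/t)^{\nu/2}\big).$$

For the lower bound, let $N=C\sqrt t$ with $C$ a large constant. Start from any state with $M\ge N$, and let $\tau'$ be the first time with $M\le N/16$. Before $\tau'$ the drift of $F_{-1}$ is $O(N^{-3})$, and at $\tau'$ we have $F_{-1}\ge8/N$. Thus
$$(8/N)\Pr[\tau'\le t]\le2/N+O(t/N^3),$$
which gives $\Pr[\tau'\le t]\le1/2$. From the original starting point, therefore,
$$\Pr[T>t]\ge\pi_{C\sqrt t}/2.\tag{6}$$
This holds for every $\nu$, and Lemma 5.4(1) completes the proof of (b).

*(c)* If $\nu<0$, then $\Pr[T=\infty]>0$. This follows from (a) for sufficiently large $d$, and then from (R4) for all $d$. If $0\le\nu\le2$, then (6) and Lemma 5.4 show that $\sum_t\Pr[T>t]$ diverges. For $\nu>2$, apply Lemma 5.5(2).

*(d)* Fix $c>0$. Let $e_s=\exp(-cs^2/(4\Gamma))$ and $w(s)=E[e_s]$. For $s>0$,
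$$w''(s)+\frac{1-\nu}sw'(s)=c\,E\Big[\Big(\frac{cs^2}{4\Gamma^2}+\frac{\nu/2-1}\Gamma\Big)e_s\Big]=cw(s).$$
The last equality is an integration by parts against the Gamma density. The functions $s^kw^{(k)}(s)$ are bounded for $k\le3$. So Lemma 5.3 applies to $f(m)=w(m/d)$ with $a=0$, uniformly in $d$, and yields a uniformly bounded $F$.

Put $\theta=c\sigma^2/d^2$, fix $0<\varepsilon<1$, and let $\tau_\varepsilon$ be the first time with $M\le\varepsilon d$. Before $\tau_\varepsilon$ we have $E[\Delta F]=\theta F+O(d^{-3})$. Summing the drift of $(1+\theta)^{-t}F(Z_t)$ gives
$$E\big[(1+\theta)^{-\tau_\varepsilon}F(Z_{\tau_\varepsilon})\big]=w(1)+O(1/d).$$
The event that the last step is longer than $\varepsilon d/2$ has discounted weight at most $\theta^{-1}\Pr[W>\varepsilon d/2]=o(1)$. Outside this event, $w(\varepsilon)-o(1)\le F(Z_{\tau_\varepsilon})\le1+o(1)$. Hence
$$w(1)-o(1)\le E\big[(1+\theta)^{-\tau_\varepsilon}\big]\le w(1)/w(\varepsilon)+o(1).$$
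By (b), $\Pr[T-\tau_\varepsilon>\varepsilon d^2]=O(\varepsilon^{\nu/2})$, with a constant independent of $\varepsilon$. Let $d\to\infty$ and then $\varepsilon\to0$. Since $\ln(1+\theta)\sim\theta$, we obtain $E[e^{-c\sigma^2T/d^2}]\to E[e^{-c/(4\Gamma)}]$. The continuity theorem for Laplace transforms gives (d). □

## 6 AVERAGING INTERACTIONS RARELY FINDS THE OPTIMUM AT ALL

From now on we consider either variant of geometric mutation, with $p$ fixed, and write $\ell=\log_2(2\lambda)$. Unless stated otherwise, constants depend only on $p$. By Lemma 4.1, $K=\Theta(\ell)$ and $\kappa=\Theta(\ell^2)$.

**Theorem 6.1.** *Consider the $(1,\lambda)$ CoEA with geometric mutation and the average as fitness measure. There is a constant $C=C(p)$ such that, for all $\lambda$ and all $d\ge1$,*
$$(d\,\ell^C)^{-\kappa}\le\Pr[T<\infty]\le(d/\ell^C)^{-\kappa}.$$
*In particular, if $d\to\infty$ and $\log\lambda=d^{o(1)}$, then $T=\infty$ with probability $1-d^{-(1+o(1))\kappa}$.*

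This covers all polynomial population sizes, which is the range considered in [4].

The probability $1-e^{-\Omega(d)}$ stated in [4, Theorem 5.1] cannot be attained. A sufficiently large constant $\lambda$ satisfies the hypotheses of that theorem, but our Theorem 5.1(a) then gives $T=O(d^2\log d)$ with probability $\Omega(d^{-\kappa})$. The discrepancy comes from [4, Lemma 4.6]. That lemma bounds a sum of $\tau$ independent, centred, non-degenerate steps uniformly in $\tau$, whereas such a sum has order $\sqrt\tau$.

Lemma 5.5 controls the approach to distance $r$. It remains to bound the cost of the rest of the way.

**Lemma 6.2.** *If $d\le r=O^*(1)$, then $\Pr[T<\infty]\ge\exp(-O(K^2\log K))$.*

**Proof.** By Lemma 4.1(3), a state is absorbed in one step with probability at least $(p/2)^2q^M$. This settles the case of bounded $\lambda$. Let $a=C_1K^2$, with a constant $C_1\ge1$ chosen below. It suffices to reach $M\le2a$ with the stated probability, so assume $d>2a$.

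Let $n=\lceil4b\rceil$ and $u(y)=3\max\{-2n,\min\{y,2n\}\}$. We claim that for all $y$,
$$\varphi(y)+E[u(y-L)]-u(y)\le\lambda^{-\Omega(1)}.\tag{7}$$
By Lemma 4.1, the event $\{L\ge0,\ \|\eta\|\le n\}$ fails with probability $\lambda^{-\Omega(1)}$. For $|y|\le n$, the function $u$ therefore contributes $-3\mu+\lambda^{-\Omega(1)}$, while $\varphi(y)\le\mu+E|L|\le2\mu+\lambda^{-\Omega(1)}$. For $|y|>n$, use Lemma 3.2 and the fact that $u$ is non-decreasing. This proves (7).

Define $U=M+u(y)-12ny/M$ on $S$, and extend it by rotation. As in Lemma 5.2, the same formula holds on the whole half-plane $x\ge2n$, now exactly. Reset $U$ to $\max\{M,1\}$ where $M\le24n$. Then $U\ge1$, and $M/2\le U\le2M$ away from $0$.

Consider a state in $S$ with $2a<M<8r$, and let $\lambda$ be sufficiently large. The event $W\le M/8$ fails with probability $e^{-\Omega(K^2)}$. On this event,
$$\Delta U=I_y+u(y-L)-u(y)+O(nW/M).$$
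Since $M=O^*(1)$, inequality (7) gives $E[\Delta U]\le C_2K^2/M$, with $C_2$ independent of $C_1$.

Within distance $M/8$ of the state, the formula for $U$ has $x$-derivative at least $1/2$. Given $\eta$, at most one value of $D$ in this range yields $|\Delta U|<1/4$. By Lemma 4.1(4), $\Pr[|\Delta U|\ge1/4]\ge c_0/2$.

Put $Y=a\Delta U/U$. We have $(1+Y/a)^{-a}\ge e^{-Y}\ge1-Y+\min\{Y^2,1\}/3$. As $a\le U$,
$$E\Big[\Big(\frac{U+\Delta U}U\Big)^{-a}\Big]\ge1-\frac{2aC_2K^2}{U^2}+\frac{c_0a^2}{96U^2}\ge1$$
for a sufficiently large $C_1$. So $U^{-a}$ is a submartingale, bounded by $1$, until $M\le2a$ or $M\ge8r$. The first of these occurs first with probability at least $(2r)^{-a}-(4r)^{-a}=\exp(-O(K^2\log K))$. □

**Proof of Theorem 6.1.** Here $\nu=-\kappa$. For $d>r$, Lemmas 5.5(1) and 6.2 give
$$\tfrac18d^{-\kappa}e^{-O(K^2\log K)}\le\Pr[T<\infty]\le4(d/r)^{-\kappa}.$$
For $d\le r$, the upper bound is trivial and the lower bound follows from Lemma 6.2. It remains to use $\kappa=\Theta(K^2)$ and $K,r\le\ell^{O(1)}$. □

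## 7 FITNESS BASED ON WORST INTERACTIONS SUCCEEDS ALMOST SURELY

**Theorem 7.1.** *Consider the $(1,\lambda)$ CoEA with geometric mutation and the minimum as fitness measure. For all $\lambda$ and all $d\ge1$, the runtime is almost surely finite. If $\mu^2\le2\sigma^2$, then $E[T]=\infty$. Otherwise, for a constant $C=C(p)$,*
$$\big|\,2(\mu^2-2\sigma^2)E[T]-d^2\,\big|\le d\,\ell^C.$$
*In particular, if $d,\lambda\to\infty$ with $\log\lambda=d^{o(1)}$, then $E[T]=(1+o(1))\,d^2/(2\log_{1/q}^2\lambda)$.*

The condition $\kappa>2$ holds for all sufficiently large $\lambda$, but it can fail for small $\lambda$. For balanced mutation, $\Pr[R\ge j]=1-(1-q^j)^{\lambda/2}$. Thus $\lambda=2$ gives $\kappa=q<2$ for every $p$. For $p=1/2$, summing geometric series gives $\kappa\approx1.57$ at $\lambda=6$ and $\kappa\approx2.06$ at $\lambda=8$.

In view of Lemma 5.5, we only need to bound the time spent near the optimum.

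**Lemma 7.2.** *With the minimum as fitness measure, $G(r)=O^*(1)$ whenever $1\le r=O^*(1)$.*

**Proof.** For bounded $\lambda$ this follows from (R4), so let $\lambda$ be sufficiently large.

We first show that $\varphi(y)\le\lambda^{-\Omega(1)}$ for all $y$. Here $A(\eta)=-L$. Suppose that $|L-\mu|<\mu/2$.

- If $y\le\mu/2$, the integrand in (1) is $L-\mu-y-|y|\le L-\mu$.
- If $y>\mu/2$, it is $\mu-L$, $-L$ or $L-\mu-2y$, according as $L<y$, $L=y$ or $L>y$. Each of these is at most $\mu-L$.

Both upper bounds have mean zero. By Lemma 4.1(2),
$$\varphi(y)\le2E\big[\mu+|L|;\ |L-\mu|\ge\mu/2\big]=\lambda^{-\Omega(1)}.$$

Let $s=C_3\log K$, and call $\{\max(|x|,|y|)\le b+s\}$ the *core*. By Lemma 4.1(3), a state in the core is absorbed in one step with probability at least $(pq^s/2)^2=K^{-O(1)}$.

At a state in $S$ outside the core, $\Pr[\|\xi\|\ge x]\le2q^s$. Otherwise $\Delta M=I_y$, and in every case $|\Delta M|,|I_y|\le W$. For a large enough $C_3$, Cauchy–Schwarz and Lemma 4.1(4) therefore give
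$$E[\Delta M]\le\varepsilon:=\lambda^{-\Omega(1)}+O(Kq^{s/2}),\qquad\Pr[\Delta M\ne0]\ge c_0/2.$$

Let $N=9r+8$. The concave function $\sqrt{1+m}$ lies at least $(M+2)^{-3/2}/8$ below its tangent at $M$ whenever $|m-M|\ge1$. So, outside the core and for $M<N$,
$$E\big[\Delta\sqrt{1+M}\big]\le\varepsilon-\tfrac{c_0}{16}(N+2)^{-3/2}=-\Omega(r^{-3/2}),$$
provided that $C_3$ and $\lambda$ are sufficiently large.

Start from $M\le r$. By optional stopping, the chain reaches the core or $\{M\ge N\}$ in expected time $O(r^2)$. It reaches $\{M\ge N\}$ first with probability at most $\sqrt{(1+r)/(1+N)}=1/3$. By Markov's inequality, it reaches the core within $O(r^2)$ steps with probability at least $1/3$.

Every visit to $\{0<M\le r\}$ is thus followed by absorption within $O(r^2)$ steps with probability at least $K^{-O(1)}$. The strong Markov property gives $G(r)\le O(r^2)K^{O(1)}$. □

**Proof of Theorem 7.1.** Here $\nu=\kappa>0$. The first two claims follow from Theorem 5.1(b) and (c). The estimate follows from Lemmas 5.5(2) and 7.2, because $\sigma^2(\nu-2)=\mu^2-2\sigma^2$. The last claim follows from Lemma 4.1(2). □

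The classification also shows how much pessimism a fitness measure needs.

**Corollary 7.3.** *For geometric mutation there are constants $c,C>0$, depending only on $p$, with the following property. Fix $\lambda$, let fitness be the $k$-th worst payoff, and let $d\to\infty$. If $k\le c\sqrt\lambda$, then $E[T]/d^2$ tends to a finite positive limit. If $k\ge C\sqrt\lambda$, then $\Pr[T<\infty]\to0$.*

**Proof.** By (R1), $\rho=E[R_k]$. For $k\le\lambda/2$, Lemma 4.1 gives $2\rho-\mu=\log_{1/q}(\lambda/k^2)+O(1)$ and $\mu/\sigma^2=\Omega(1)$. Suitable constants thus give $\nu>2$ in the first case and $\nu<0$ in the second. For $k>\lambda/2$, we have $E[R_k]\le E[R_{\lambda+1-k}]=-E[R_k]$, so $\rho\le0$ and $\nu<0$. Now apply Theorem 5.1. □

## 8 CONCLUSIONS

On integer BILINEAR with regular mutation, the fitness measure affects the leading-order behaviour of the $(1,\lambda)$ CoEA only through its pessimism $\rho$. The optimum is found almost surely exactly when $\rho\ge\mu/2$. It is found in finite expected time exactly when $\rho>\mu/2+\sigma^2/\mu$. The additional term is the cost of the noise that accumulates between axis crossings, which a deterministic model of mutation does not capture.

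Our results concern one integer variable per player and mutation with exponential tails. It remains open whether similar classifications hold in higher dimensions, for heavy-tailed mutation, or on bit strings, where mutation has a drift of its own.
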